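# One Observation per Agent Suffices for Collective Learning of a Shared Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

In the COOL-GP framework of Hoang, Hoang, Low and How, agents share one Gaussian process sample $u$ on $\mathbb R^d$, and each agent sees it through a private, unknown projection matrix. This paper asks how many observations each agent needs if a massive system is to learn $u$. A single observation says nothing about the agent's own matrix, and any number of such agents reveal only the distribution of the values of $u$ on each sphere about the origin. We prove that one observation per agent nevertheless suffices, in every dimension. The reason is a rigidity theorem: on a set of probability one, the function $r\mapsto\max_{|z|=r}u(z)$ determines $u$ up to an orthogonal transformation. As a result, an additive fusion scheme lets an agent predict, in the limit, as well as if it knew $u$. We also show that summaries linear in the outputs cannot identify $u$, and that any method needs $\exp(\Omega(\varepsilon^{-2/(d+4)}))$ agents to reach accuracy $\varepsilon$.

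## 1 Introduction

The COOL-GP framework [1] lets agents with different Gaussian process (GP) hyperparameters fuse their models. Using the parameterization of [2], it writes the function of agent $i$ as $u(W_ix)$, where $u$ is a common unit-scale GP and $W_i$ is a private matrix with a standard Gaussian prior. Each agent estimates $W_i$ and then reports what its data say about $u$. The framework is designed for very large populations of small devices, so it is natural to ask whether the number of agents can make up for a shortage of data at every one of them.

The extreme case is one observation per agent, and it faces three obstacles:

(a) One observation has the same marginal law for every $W_i$, so the agent cannot learn its matrix.

(b) The population reveals only a function of two variables, a radius and a level, whereas $u$ has $d$ variables.

(c) Rotating each sphere about the origin by a different angle leaves the law of the data unchanged, and this can be done analytically.

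The closest identifiability results we know concern finitely many parameters and several coupled measurements. In orbit recovery [3], each sample is a whole vector seen under one unknown group element. Chen, Li, Li and Zhang [4] recover smoothed polynomial maps of a hidden Gaussian vector from many output coordinates. Assaad [5] determines a polynomial up to an orthogonal map from its values at several correlated Gaussian points. In our setting this amounts to several observations per agent, with a bound that grows with the degree and the dimension. The law of one value can fail to determine even a cubic [6]. None of these results covers a GP sample observed through one scalar at a time.

This paper shows that the GP prior overcomes all three obstacles. We study the complex curve formed by the critical points of $u$ on spheres, and prove that every holomorphic function of polynomial growth on it is a polynomial (Section 3). We then show that linear summaries lose the necessary information and replace them by counts, which are still additive (Section 4). Finally, we prove the rigidity theorem, the consistency of the fused posterior, and a lower bound on the number of agents (Section 5).

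The strategy is modelled on the reconstruction of an algebraic surface from its silhouette by d'Almeida [7] and Forsyth [8]; see also [9]. There one first recovers a contour curve, then its embedding, and then the surface. Our curve is transcendental and random, so growth estimates have to replace degree counts. A Liouville theorem of the kind we need was proved by Demailly [10] for the curve $e^x+e^y=1$. Our proof uses the Koszul complex and residue current method, as in [11].

## 2 Background and Notation

Let $d\ge2$. (For $d=1$, rigidity is immediate from the identity theorem.) We use the model of [1] with unit signal variance:
$$u\sim\mathcal{GP}\big(0,e^{-|z-z'|^2/2}\big),\qquad y_i=u(W_ix_i)+\epsilon_i,\qquad i=1,\dots,s. \tag{1}$$
The $d\times d$ matrices $W_i$ have i.i.d. standard normal entries, $\epsilon_i\sim\mathcal N(0,\sigma_n^2)$ with $\sigma_n>0$, and the inputs $x_i$ are i.i.d. All of these are independent of one another and of $u$. Agent $i$ sees only $(x_i,y_i)$.

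We assume that the support of the law of $|x_i|$ has an accumulation point in $(0,\infty)$. Any input density satisfies this.

The law of $W_i$ is invariant under $O(d)$. Hence no amount of data can reveal more than the orbit $[u]\triangleq\{u\circ Q:Q\in O(d)\}$. We give the space of orbits the quotient of the topology of locally uniform convergence.

On $\mathbb C^d$, write $z\cdot z'=\sum_j z_jz_j'$, let $|z|$ be the Hermitian norm, and put
$$\rho(z)\triangleq z\cdot z,\qquad w(z)\triangleq e^{|z|^2/2},\qquad \langle z\rangle\triangleq1+|z|.$$
We write $f\lesssim g$ if $f\le C\langle z\rangle^Ng$ for some $C,N$ independent of $z$. The process $u$, also called the Bargmann–Fock field, extends to an entire function:
$$u=e^{-\rho/2}F,\qquad F(z)=\sum_{\alpha\in\mathbb N^d}\xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}, \tag{2}$$
where the $\xi_\alpha$ are i.i.d. real standard normals.

## 3 Shared Function Representation

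This section attaches a complex curve to $u$ and establishes the two properties that allow $u$ to be recovered from it.

### 3.1 The Polar Curve

For an entire function $F$, define
$$\Gamma_F\triangleq\{z\in\mathbb C^d:\ z_j\partial_kF=z_k\partial_jF\text{ for all }j,k\}.$$
Its nonzero real points are the critical points of $F$, equivalently of $u$, on spheres about the origin. On $\Gamma_F\setminus\{0\}$, define $\lambda=\lambda_F$, $A$ and $V$ by
$$\nabla F=\lambda z,\qquad A\triangleq\nabla^2F-\lambda I,\qquad V\triangleq\operatorname{adj}(A)\,z .$$
We call $F$, and also $u=e^{-\rho/2}F$, **tame** if $F$ is real on $\mathbb R^d$ and the following hold.

- **(T1)** $w\lesssim|F|+|\nabla F|\lesssim w$ on $\mathbb C^d$.
- **(T2)** $\nabla F(0)\ne0$, and $V$ has no zero on $\Gamma_F\setminus\{0\}$.
- **(T3)** For some $N$, $\int_{\Gamma_F\cap\{|z|\ge1\}}\langle z\rangle^{-N}w^{d-1}|V|^{-1}\,da<\infty$, where $da$ is area measure.

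Under (T2), $\Gamma_F$ is a closed smooth complex curve with tangent $V$. The function $\lambda$ is meromorphic on it, and its only pole is a simple one at $0$ (Appendix A). Along the curve,
$$dF=\tfrac12\lambda\,d\rho. \tag{3}$$

**Lemma 1 (Tameness).** *The GP sample in (2) is tame with probability one.*

**Proof.** See Appendix B.

### 3.2 Functions on the Polar Curve

**Lemma 2 (Uniqueness).** *Let $F$ be tame and let $H$ be entire with $|H|\lesssim w$. If $H$ and $\nabla H$ vanish on the component of $\Gamma_F$ through $0$, then $H\equiv0$. In particular, no nonzero polynomial vanishes on that component.*

**Proof.** See Appendix C.

**Lemma 3 (Liouville Property).** *Let $F$ be tame. Every holomorphic function $h$ on $\Gamma_F$ with $|h|\lesssim1$ is the restriction of a polynomial. Moreover, $\Gamma_F$ is connected.*

**Proof.** See Appendix D.

## 4 Model Fusion

This section shows why a new summary is needed (Section 4.1) and then gives one (Section 4.2).

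### 4.1 Fusion of Linear Summaries

Given $(W_i,x_i)$, the output $y_i$ has law $\mathcal N(0,1+\sigma_n^2)$. The exact local posterior of $W_i$ is therefore its prior. With this choice of $q(W_i)$, the first fused natural parameter of [1] depends only on the inputs. The second has the form $\sum_ia(x_i)y_i$, with $a$ bounded.

Such a statistic misses even one bit of $[u]$. Consider the $O(d)$-invariant quantity
$$\mathcal I(u)\triangleq\nabla u(0)^\top\Big(\nabla^2u(0)-\tfrac1d\Delta u(0)I\Big)\nabla u(0),$$
which is almost surely nonzero.

**Lemma 4 (Loss under Linear Summaries).** *Let $a:\mathbb R^d\to\mathbb R^m$ be bounded and measurable. Any guess of the sign of $\mathcal I(u)$ based on $x_1,\dots,x_s$ and $\sum_ia(x_i)y_i$ is correct with probability $1/2+o(1)$ as $s\to\infty$.*

**Proof.** See Appendix E.

**Remark 1.** Lemma 4 does not cover variants that tune $q(W_i)$ to $y_i$ or refit it after fusion. Those summaries are nonlinear in the outputs.

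### 4.2 Decentralized Fusion of Counts

Fix nested partitions $\mathcal P_1,\mathcal P_2,\dots$ of $[0,\infty)\times\mathbb R$, where $\mathcal P_m$ has $m$ cells and the cells together generate the Borel sets. Let $m=m(s)$ be nondecreasing and tend to infinity, however slowly.

Agent $i$ represents its data by the indicator vector $\mathbf c_i\in\{0,1\}^m$ of the cell containing $(|x_i|,y_i)$. The fused representation is $\mathbf c_g\triangleq\sum_i\mathbf c_i$. Since this is a sum, the tree message passing of [1] delivers it to every agent with messages of $O(m\log s)$ bits.

## 5 Theoretical Analysis

This section shows that $\mathbf c_g$ identifies the shared function in the limit. The main step is deterministic.

**Theorem 1 (Rigidity).** *Let $u$ and $v$ be tame. Suppose that*
$$\max_{z\in\mathbb R^d,\,|z|=r}u(z)=\max_{z\in\mathbb R^d,\,|z|=r}v(z)$$
*for infinitely many $r$ in a bounded interval. Then $[u]=[v]$.*

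**Proof.** See Appendix F.

For example, the maxima on the spheres of radii $1,\frac12,\frac13,\dots$ determine a tame function on all of $\mathbb R^d$, up to one orthogonal map. Theorem 1 gives identifiability even when the noise law is unknown.

**Lemma 5 (Identifiability).** *Let $u,v$ be tame and let $\nu,\nu'$ be noise laws with mean zero. If $(u,\nu)$ and $(v,\nu')$ give the same law to $(|x_1|,y_1)$ in (1), then $[u]=[v]$ and $\nu=\nu'$.*

**Proof.** See Appendix G.

**Theorem 2 (One Observation Suffices).** *In model (1), the following hold as $s\to\infty$.*

*(a) Almost surely, the posterior of $[u]$ given $\mathbf c_g$ converges weakly to the point mass at the true orbit.*

*(b) Let a further agent have its own matrix $W_0$ and observations $\mathcal D_0$ at finitely many fixed inputs. Put $f_*=u(W_0x_*)$ for a test input $x_*$. Then, almost surely and in $L^2$,*
$$\mathbb E[f_*\mid\mathcal D_0,\mathbf c_g]\longrightarrow\mathbb E[f_*\mid\mathcal D_0,u].$$

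**Proof.** See Appendix G.

Convergence to the orbit is necessarily slow. Define
$$\operatorname{dist}(u,v)\triangleq\min_{Q\in O(d)}\ \max_{z\in\mathbb R^d,\,|z|\le1}|u(z)-v(Qz)|.$$

**Theorem 3 (Number of Agents).** *Suppose the inputs are bounded, and let $\varepsilon_s=o\big((\log s)^{-2-d/2}\big)$. For any estimators $\hat u_s$ based on the full data $(x_i,y_i)_{i\le s}$,*
$$\Pr\big(\operatorname{dist}(\hat u_s,u)\le\varepsilon_s\big)\to0 .$$
*Thus accuracy $\varepsilon$ with constant probability requires $s\ge\exp(\Omega(\varepsilon^{-2/(d+4)}))$.*

**Proof.** See Appendix H.

**Remark 2.** Analyticity alone does not give Theorem 1. Let $Jz=(-z_2,z_1,0,\dots,0)$ and
$$\Theta_\delta(z)\triangleq e^{\delta\rho(z)J}z. \tag{4}$$
This map rotates each real sphere. The entire function $u\circ\Theta_\delta$ therefore has the same maxima and the same data law as $u$. For small $\delta\ne0$ it lies in a different orbit (Appendix H), so it is not tame. Theorem 3 holds because such twists can be approximated very closely by typical samples.

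## 6 Conclusion

In the COOL-GP model, a population can learn the shared function although no agent can learn anything about its own projection from its own data. One observation per agent and an additive summary suffice, but the number of agents must be exponential in a power of the inverse accuracy. The positive results are information-theoretic and hold almost surely under the prior. We give neither an upper bound on the rate nor an efficient way to compute the posterior. The case where all inputs have the same norm remains open.

## A Derivation of the Local Structure of $\Gamma_F$

Where $z_k\ne0$, define the $(d-1)\times d$ matrix $B$ and the map $\tau$ by
$$B\xi\triangleq(\xi_j-z_j\xi_k/z_k)_{j\ne k},\qquad \tau\triangleq B\nabla F .$$
Then $\ker B=\mathbb Cz$, and $\Gamma_F=\{\tau=0\}$ in this chart. For any constant $\lambda_0$ we have $\tau=B(\nabla F-\lambda_0z)$. Differentiating at a point of $\Gamma_F$, with $\lambda_0$ the value of $\lambda$ there, gives $D\tau=BA$.

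Next, $\det\binom{\xi^\top}{B}=\pm\,\xi\cdot z/z_k$, because both sides are linear in $\xi$, vanish on the rows of $B$, and agree at $e_k$. Writing $\binom{\xi^\top}{BA}=\binom{\xi^\top A^{-1}}{B}A$ gives
$$\det\begin{pmatrix}\xi^\top\\ BA\end{pmatrix}=\pm\frac{\xi\cdot V}{z_k}, \tag{5}$$
with the plus sign for $k=1$. This holds for invertible $A$, and hence for all $A$ by continuity.

Thus $V\neq0$ exactly when $D\tau$ is onto. In that case $\ker D\tau=\mathbb CV$, since $BAV=(\det A)Bz=0$. By the Cauchy–Binet formula, the real Jacobian of $\tau$ on $\Gamma_F$ is $\det(D\tau\,D\tau^*)=|V|^2/|z_k|^2$.

If $\nabla F(0)\ne0$, the points of $\Gamma_F$ near $0$ are the solutions of $z=\mu\nabla F(z)$ with $\mu$ small. By the implicit function theorem, they form a smooth curve with local coordinate $\mu=1/\lambda$. Consequently, up to constant factors,
$$\|A\|\asymp|z|^{-1},\qquad|V|\asymp|z|^{2-d}\qquad\text{near }0. \tag{6}$$

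Finally, suppose $|F|\lesssim w$. The weight $w$ changes by a bounded factor on the ball of radius $1/\langle z\rangle$ about $z$. Cauchy's estimates on these balls show that every derivative of $F$ is $\lesssim w$. Hence
$$|\lambda|\lesssim w,\qquad\|A\|\lesssim w,\qquad|V|\lesssim w^{d-1}\qquad\text{on }\Gamma_F\cap\{|z|\ge1\}. \tag{7}$$

## B Proof of Lemma 1

**Upper bound in (T1).** Since $\mathbb E|F|^2=w^2$, the integral $\int_{\mathbb C^d}|F|^2w^{-2}\langle z\rangle^{-2d-1}$ is almost surely finite. The sub-mean value inequality on balls of radius $1/\langle z\rangle$ gives $|F|\lesssim w$. By Appendix A, the same holds for all derivatives.

**A covariance bound.** The coefficients of $F$ are real, so imaginary parts degenerate near $\mathbb R^d$. Put $\eta=|\operatorname{Im}z|$ and $\theta=(1-e^{-2\eta^2})^{1/2}$. We claim that $\operatorname{Var}(\operatorname{Re}u(z))\ge e^{2\eta^2}/2$ and that, conditionally on $\operatorname{Re}u(z)$,
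$$e^{-\eta^2}\nabla u(z)\overset{\rm law}{=}(X+i\theta Y)/\sqrt2+\Xi, \tag{8}$$
where $X,Y\sim\mathcal N(0,I_d)$ and $X,Y,\Xi$ are independent.

By invariance under real translations and rotations, take $z=i\eta e_1$. Put $L=e^{2\eta^2}$. We use $\mathbb E\,u(z)u(z')=e^{-\rho(z-z')/2}$ and $\overline{u(z)}=u(\bar z)$. Differentiating gives the following.

- For $u$, and for $\partial_ju$ with $j\ge2$, the real and imaginary parts have variances $(L+1)/2$ and $(L-1)/2$.
- For $\partial_1u$, they have variances $((1+4\eta^2)L+1)/2$ and $((1+4\eta^2)L-1)/2$.
- Among $\operatorname{Re}u$ and the coordinates of $\operatorname{Re}\nabla u$ and $\operatorname{Im}\nabla u$, the only nonzero cross-covariance is $\operatorname{Cov}(\operatorname{Re}u,\operatorname{Im}\partial_1u)=-\eta L$.

Therefore
$$\operatorname{Var}(\operatorname{Im}\partial_1u\mid\operatorname{Re}u)=\frac{L^2-1+4\eta^2L}{2(L+1)}\ge\frac{L-1}2 ,$$
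which proves (8). Since $\operatorname{Im}z$ ranges over $\mathbb R^d$, we also have
$$\int_{\mathbb C^d}\theta^{-b}\langle z\rangle^{-2d-1}<\infty\qquad\text{for }0\le b<d. \tag{9}$$

**Lower bound in (T1).** Let
$$Z\triangleq e^{-\eta^2}(|u|+|\nabla u|)=w^{-1}(|F|+|\nabla F-zF|).$$
By (8),
$$\Pr(Z(z)\le t)\le Ct^{d+1}\min(1,t/\theta)^d\le Ct^{2d+1/2}\theta^{1/2-d}.$$
Hence $\mathbb E Z^{-2d-1/4}\le C\theta^{1/2-d}$. By (9), $\int Z^{-2d-1/4}\langle z\rangle^{-2d-1}$ is almost surely finite.

By the upper bounds, $Z$ is $\Lambda$-Lipschitz on the unit ball about $z$, with $1\le\Lambda\lesssim1$. If $Z(z)\le t\le1$, then $Z\le2t$ on the ball of radius $t/\Lambda$ about $z$. The integral is then at least $c\,t^{-1/4}\Lambda^{-2d}\langle z\rangle^{-2d-1}$. This forces $1\lesssim Z$, which gives the lower bound.

**Condition (T2).** Write $F=F_0+g\cdot z$, where $g=\nabla F(0)\sim\mathcal N(0,I_d)$ is independent of $F_0$. Almost surely $g\ne0$. Fix $F_0$ and consider
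$$\Psi:\mathbb C^{d+1}\to\mathbb C^d,\qquad\Psi(z,\lambda)=\lambda z-\nabla F_0(z).$$
Its critical set is analytic, so it is a countable union of complex manifolds on each of which $\Psi$ has constant rank less than $d$ [12]. The critical values thus lie in countably many locally closed complex hypersurfaces. Each of these meets $\mathbb R^d$ in a Lebesgue null set, so $g$ is almost surely a regular value.

Then $[A,\,z]$ has rank $d$ at every point of $\Gamma_F\setminus\{0\}$. Since $B$ is onto and kills $z$, the matrix $BA$ is onto. Hence $V\ne0$ by (5).

**Condition (T3).** We use the upper-bound half of the Kac–Rice argument. The sets $U_k=\{|z_k|>1/(2\sqrt d)\}$ cover $\{|z|\ge1\}$. On $U_k$ we have $\tau=e^{\rho/2}B\nabla u$, and $|e^{\rho/2}|e^{\eta^2}=w$. In (8), condition on everything except $(X_j,Y_j)_{j\ne k}$. This shows that $\tau(z)$ has density at most $Cw^{-2(d-1)}\theta^{1-d}$ on $\mathbb C^{d-1}$.

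Let $\phi=w^{2(d-1)}\langle z\rangle^{-2d-1}$, and let $v_t$ be the volume of the ball of radius $t$ in $\mathbb C^{d-1}$. By (T2), $\tau$ is a submersion along $\Gamma_F\cap U_k$. The coarea formula near compact pieces of this curve gives
$$\int_{\Gamma_F\cap U_k}\phi\,\frac{|z_k|^2}{|V|^2}\,da\le\liminf_{n\to\infty}\frac1{v_{1/n}}\int_{U_k}\phi\,\mathbf 1\{|\tau|<1/n\}.$$
By Fatou's lemma and (9), the right side has finite expectation. So, almost surely,
$$\int_{\Gamma_F\cap\{|z|\ge1\}}\langle z\rangle^{-2d-1}\big(w^{d-1}/|V|\big)^2\,da<\infty .$$
By (7), $1\lesssim w^{d-1}/|V|$ on this set, and (T3) follows. ∎

## C Proof of Lemma 2

Let $\Gamma_0$ be the component through $0$, and suppose $H\not\equiv0$. Let $\ell\ge2$ be the least integer such that the derivative $D^\ell H$ does not vanish identically on $\Gamma_0$. Differentiating $D^{\ell-1}H=0$ along $\Gamma_0$ gives $D^\ell H[V,\cdot,\dots,\cdot]=0$.

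Fix $b\in\mathbb C^d$. At $z\in\Gamma_0\setminus\{0\}$, the solutions $n$ of $An-b\in\mathbb Cz$, equivalently of $BAn=Bb$, form a coset of $\mathbb CV$. Locally one can choose a solution holomorphically. So
$$c_b(z)\triangleq D^\ell H(z)[n,\dots,n]$$
is well defined and holomorphic.

To bound it, take $k$ with $|z_k|$ largest, so that $B$ is bounded, and take the solution with $\bar V\cdot n=0$. Cramer's rule and (5), with $\xi=\bar V/|V|$, give
$$|n|\le C\,|b|\,|z|\,\|A\|^{d-2}/|V| .$$
By (6), $c_b$ is bounded near $0$ and so extends holomorphically to $\Gamma_0$. Cauchy's estimates give $\|D^\ell H\|\lesssim w$. By (7) and $\ell\ge2$,
$$|c_b|^{1/\ell}\lesssim w^{-1/2}\cdot w^{d-1}/|V|\qquad(|z|\ge1).$$
Hence $|c_b|^{1/\ell}$ is integrable on $\Gamma_0$, by (T3).

A closed smooth complex curve is a properly embedded minimal surface. It therefore satisfies the mean value inequality [13, Chapter 1]: for smooth subharmonic $f\ge0$ on $\Gamma_0$ and $p\in\Gamma_0$,
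$$f(p)\le\frac1{\pi R^2}\int_{\Gamma_0\cap\{|z-p|<R\}}f\,da .$$
Apply this to $f=(|c_b|^2+t)^{1/(2\ell)}$. Letting $t\downarrow0$ and then $R\to\infty$ gives $c_b\equiv0$.

At a given point, every vector $n$ arises from some $b$, namely $b=An$. So $D^\ell H=0$ on $\Gamma_0$, a contradiction. For a polynomial $P$ vanishing on $\Gamma_0$, apply the result to $H=P^2$. ∎

## D Proof of Lemma 3

### D.1 Solving $\bar\partial$ with Gaussian Decay

**Lemma 6.** *Let $k>0$ and $1\le q\le d-1$. Let $T$ be a $\bar\partial$-closed $(d,q)$-current on $\mathbb C^d$ such that $w^kT$ is tempered. Then $T=\bar\partial S$ for some $S$ such that $w^kS$ is tempered.*

**Proof.** This is the standard Landau level computation. Drop the factor $dz=dz_1\wedge\dots\wedge dz_d$. Conjugation by $w^k$ turns $\bar\partial$ into
$$D=\sum_jd\bar z_j\wedge D_j,\qquad D_j=\partial_{\bar z_j}-\tfrac k2z_j .$$
The formal adjoints $D_j^*=-\partial_{z_j}-\frac k2\bar z_j$ satisfy $[D_j^*,D_l]=k\delta_{jl}$. Let $D^*=\sum_j\iota_jD_j^*$, where $\iota_j$ is the contraction that removes $d\bar z_j$. In degree $q$,
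$$\Box\triangleq DD^*+D^*D=\sum_jD_jD_j^*+k(d-q).$$

The complex Hermite functions $\prod_jD_j^{\alpha_j}\bar D_j^{\beta_j}w^{-k}$ form an orthogonal basis of $L^2(\mathbb C^d)$. After normalization, tempered distributions are exactly their series with polynomially bounded coefficients [14]. The operator $\sum_jD_jD_j^*$ is diagonal in this basis, with eigenvalues $k|\alpha|\ge0$. So $\Box$ is invertible on tempered currents in every degree below $d$.

Let $T'=w^kT$ and $S'=\Box^{-1}D^*T'$. Since $\Box$ commutes with $D$ and $DT'=0$, we have $\Box DS'=DD^*T'=\Box T'$. Hence $DS'=T'$. ∎

### D.2 Construction of a Polynomial

Write $\Gamma=\Gamma_F$. Let $\omega$ be the holomorphic 1-form on $\Gamma\setminus\{0\}$ with $\omega(V)=1$. Its norm is $1/|V|$, so it extends over $0$ by (6).

Let $\zeta_1,\dots,\zeta_{d-1}$ be the entire functions $z_1\partial_jF-z_j\partial_1F$ for $j\ge2$. They vanish on $\Gamma$, and $\zeta=z_1\tau$ in the chart $k=1$.

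Let $\kappa:\Lambda^k\mathbb C^{d-1}\to\Lambda^{k-1}\mathbb C^{d-1}$ be contraction with $\zeta$. It acts on the values of vector-valued currents, with $\kappa^2=0$ and $\kappa\bar\partial=\bar\partial\kappa$.

Call a $\Lambda^k\mathbb C^{d-1}$-valued current $S$ *admissible* if $w^kS$ is tempered. All derivatives of $\zeta_j/w$ have polynomial growth, so $\kappa$ preserves admissibility.

Define a $(d,d-1)$-current with values in $\Lambda^{d-1}\mathbb C^{d-1}$ by
$$\langle T_{d-1},\varphi\rangle=\Big(\int_\Gamma h\,\omega\wedge\varphi\Big)\,e_1\wedge\dots\wedge e_{d-1}$$
for test $(0,1)$-forms $\varphi$. It is admissible by (T3) and $|h|\lesssim1$. It is $\bar\partial$-closed by Stokes' theorem. Also $\kappa T_{d-1}=0$, because $\zeta$ vanishes on $\Gamma$.

For $k=d-1,\dots,1$, use Lemma 6 to choose an admissible $(d,k-1)$-current $S_k$ with values in $\Lambda^k\mathbb C^{d-1}$, and define $T_{k-1}$, so that
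$$\bar\partial S_k=T_k,\qquad T_{k-1}=\kappa S_k. \tag{10}$$
The induction continues because $\bar\partial T_{k-1}=\kappa T_k=0$ and $\kappa T_{k-1}=0$. At the end, $T_0=P_0\,dz$ with $P_0$ entire and tempered. So $P_0$ is a polynomial.

### D.3 Identification of the Polynomial

We claim that there is a constant $c\ne0$, depending only on $d$, such that
$$P_0=c\,z_1^{d-2}h\qquad\text{on }\Gamma\cap\{z_1\ne0\}. \tag{11}$$
This is a local statement. Near a point of that set, take a polydisc with coordinates $(t,\zeta)$, where $t$ is linear in $z$ and $dt(V)\neq0$. In these coordinates $\Gamma=\{\zeta=0\}$.

First, any two solutions of (10) on the polydisc with the same $T_{d-1}$ give the same coefficient of $T_0$ on $\Gamma$. By linearity, assume $T_{d-1}=0$. We show by descending induction on $k\ge1$ that $T_k=\bar\partial\kappa Y_{k+1}$ for some current $Y_{k+1}$, starting with $Y_d=0$. Given this for $k$, the current $S_k-\kappa Y_{k+1}$ is $\bar\partial$-closed.

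- If $k\ge2$, it equals $\bar\partial Y_k$ for some $Y_k$, by the Dolbeault lemma for currents. Then $T_{k-1}=\bar\partial\kappa Y_k$.
- If $k=1$, it is holomorphic. Then the coefficient of $T_0=\kappa(S_1-\kappa Y_2)$ vanishes on $\Gamma$.

Second, there is an explicit local solution. Write $h\omega=g(t)\,dt$, and put
$$\Omega=g(t)\,dt\wedge d\zeta_1\wedge\dots\wedge d\zeta_{d-1},\qquad\Delta_j=\bar\partial(1/\zeta_j)=\pi\delta_0(\zeta_j)\,d\bar\zeta_j .$$
Up to nonzero constants depending only on $d$ and $k$, take
$$T_k=\Omega\wedge\Delta_1\wedge\dots\wedge\Delta_k\otimes e_1\wedge\dots\wedge e_k,$$
$$S_k=\zeta_k^{-1}\,\Omega\wedge\Delta_1\wedge\dots\wedge\Delta_{k-1}\otimes e_1\wedge\dots\wedge e_k .$$
For $k=d-1$, the first formula is the given current. The relations (10) hold because $\zeta_j\Delta_j=0$.

This solution ends with $T_0=c\,\Omega$. By (5), at points of $\Gamma$,
$$\Omega=g\,z_1^{d-2}\,dt(V)\,dz=z_1^{d-2}h\,dz .$$
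This proves (11).

Multiplying (11) by $z_1$ shows that $z_1^{d-1}h$ agrees with a polynomial $P_1$ on all of $\Gamma$. In the same way, $z_j^{d-1}h=P_j$ on $\Gamma$ for each $j$. By Lemma 2, $z_j^{d-1}P_1=z_1^{d-1}P_j$ identically. Unique factorization gives a single polynomial $P$ with $P_j=z_j^{d-1}P$ for all $j$. So $h=P$ on $\Gamma\setminus\{0\}$, and at $0$ by continuity.

Finally, let $h$ be the indicator of the complement in $\Gamma$ of the component through $0$. It is the restriction of a polynomial, which is zero by Lemma 2. So $\Gamma$ is connected. ∎

## E Proof of Lemma 4

Let $\bar u$ be the average of $u\circ Q$ over $O(d)$, and let $\tilde u=2\bar u-u$. The group acts orthogonally on the coefficients of each degree in (2), so averaging is an orthogonal projection. Hence $\tilde u$ has the same law as $u$. Also $\mathcal I(\tilde u)=-\mathcal I(u)$.

On each sphere, $u$ and $\tilde u$ have the same mean and variance. Given $u$ and the inputs, the variables $f_i=u(W_ix_i)$ and $\tilde f_i=\tilde u(W_ix_i)$ therefore have the same first two moments.

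After restricting to a subspace, we may assume that $\mathbb E\,a(x)a(x)^\top$ is invertible. For large $s$, put
$$b_i=\Big(\sum_ja(x_j)a(x_j)^\top\Big)^{-1/2}a(x_i).$$
By the law of large numbers, $\sum_i|b_i|^3=O(s^{-1/2})$ almost surely. Given the inputs, the summary is equivalent to $\sum_ib_if_i+\sigma_nX$, with $X$ an independent standard normal vector.

For measurable $0\le\phi\le1$, the function $v\mapsto\mathbb E\phi(v+\sigma_nX)$ has third derivatives bounded by $C\sigma_n^{-3}$. Replace $f_i$ by $\tilde f_i$ one at a time, as in Lindeberg's method. Given $u$ and the inputs, the law of the summary changes in total variation by at most
$$C\sigma_n^{-3}\sum_i|b_i|^3\,\mathbb E\big[|f_i|^3+|\tilde f_i|^3\,\big|\,u,x_i\big].$$
The average of this over $u$ is $C'\sum_i|b_i|^3$, which tends to $0$.

So the guess matches the sign of $\mathcal I(u)$ with the same probability, up to $o(1)$, whether the data come from $u$ or from $\tilde u$. The first is its success probability and the second is its failure probability. ∎

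## F Proof of Theorem 1

Write $u=e^{-\rho/2}F$ and $v=e^{-\rho/2}G$. Choose distinct bounded radii $r_n>0$ at which the maxima agree, with real maximizers $p_n\in\Gamma_F$ and $p_n'\in\Gamma_G$.

**Step 1: a correspondence between the curves.** The pairs $(p_n,p'_n)$ lie in the analytic set
$$\{(z,z')\in\Gamma_F\times\Gamma_G:\ \rho(z)=\rho(z'),\ F(z)=G(z')\}.$$
Both curves are connected by Lemma 3, and $\rho$ is nonconstant on each. So this set has dimension at most one, and both projections have discrete fibres.

A compact set meets only finitely many irreducible components. Hence some irreducible curve $\Sigma$ in this set contains infinitely many of the pairs. Let $(\alpha,\beta):X\to\Sigma$ be its normalization [12]. Here $X$ is a connected Riemann surface, and the map is proper, onto, and injective outside a countable set. Both $\alpha$ and $\beta$ are nonconstant.

Differentiate $\rho\circ\alpha=\rho\circ\beta$ and $F\circ\alpha=G\circ\beta$. By (3),
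$$\lambda_F\circ\alpha=\lambda_G\circ\beta. \tag{12}$$
Comparing poles gives $\alpha^{-1}(0)=\beta^{-1}(0)$.

**Step 2: the correspondence has linear growth.** Away from $\alpha^{-1}(0)$, condition (T1) and (12) give
$$\begin{aligned}e^{|\beta|^2/2}&\le C\langle\beta\rangle^N\big(|G(\beta)|+|\lambda_G(\beta)|\big)\\&=C\langle\beta\rangle^N\big(|F(\alpha)|+|\lambda_F(\alpha)|\big)\\&\le C'\langle\beta\rangle^N\langle\alpha\rangle^N\big(1+|\alpha|^{-1}\big)e^{|\alpha|^2/2}.\end{aligned}$$
Therefore
$$|\beta|^2\le C\big(1+|\alpha|^2+\log^+(1/|\alpha|)\big). \tag{13}$$
It follows that $\alpha$ is proper over $\Gamma_F\setminus\{0\}$. It is thus a branched covering of that set with finitely many sheets.

Consider the elementary symmetric functions of the values of one coordinate of $\beta$ on the fibres of $\alpha$. They are holomorphic on $\Gamma_F\setminus\{0\}$, and by (13) they grow at most like a power of a logarithm at $0$. Their singularities are removable, so the values themselves stay bounded near $0$. Hence $|\beta|\le C\langle\alpha\rangle$ on $X$, and $\alpha:X\to\Gamma_F$ is proper.

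**Step 3: the correspondence is a map.** As $\alpha\to0$, the point $\beta$ stays bounded and $\lambda_G(\beta)\to\infty$. So $\beta\to0$. Near $0$, the function $1/\lambda_G$ is injective on $\Gamma_G$. By (12), $\alpha$ therefore determines $\beta$ whenever $\alpha$ is small.

Since $(\alpha,\beta)$ is injective outside a countable set, $\alpha$ has one sheet and is biholomorphic. Thus $\Phi\triangleq\beta\circ\alpha^{-1}:\Gamma_F\to\Gamma_G$ is holomorphic and has linear growth.

**Step 4: the map is orthogonal.** By Lemma 3, $\Phi$ is the restriction of a polynomial map $P$. Let $\bar P$ be obtained by conjugating its coefficients.

For infinitely many $n$ we have $P(p_n)=p'_n$. These points are real, so $\bar P(p_n)=p_n'$ as well. The $p_n$ are distinct and accumulate in the connected curve $\Gamma_F$, so $P=\bar P$ on $\Gamma_F$. We also have $P\cdot P=\rho$ on $\Gamma_F$.

By Lemma 2, both identities hold on $\mathbb C^d$. Thus $P$ is a real polynomial map with $|P(z)|=|z|$ on $\mathbb R^d$. It has degree one and fixes $0$, so $P=Q\in O(d)$.

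**Step 5: the functions agree.** Let $H=F-G\circ Q$. Then $|H|\lesssim w$, and $H=0$ on $\Gamma_F$. By (12), for $z\in\Gamma_F\setminus\{0\}$,
$$\nabla H(z)=\lambda_F(z)\,z-\lambda_G(Qz)\,Q^\top Qz=0 .$$
Lemma 2 gives $H\equiv0$. Hence $u=v\circ Q$. ∎

## G Proofs of Lemma 5 and Theorem 2

**Lemma 5.** Let $\chi_u(r,t)$ be the mean of $e^{itu}$ on the sphere of radius $r$. Given $x\neq0$, we have $Wx\sim\mathcal N(0,|x|^2I)$. With $b=1/(2|x|^2)$,
$$\mathbb E[e^{ity}\mid u,x]=c_d\,b^{d/2}\int_0^\infty\hat\nu(t)\,\chi_u(r,t)\,r^{d-1}e^{-br^2}\,dr .$$
The integral is holomorphic for $\operatorname{Re}b>0$. By continuity, the integrals for the two models agree whenever $|x|>0$ lies in the support of its law. By the assumption on the inputs, they agree for all $b>0$. Uniqueness of the Laplace transform gives
$$\hat\nu(t)\chi_u(r,t)=\hat\nu'(t)\chi_v(r,t)\qquad\text{for all }r>0,\ t\in\mathbb R .$$

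Letting $r\to0$ shows that $\nu$ shifted by $u(0)$ equals $\nu'$ shifted by $v(0)$. Both laws have mean zero, so $\nu=\nu'$.

Since $\hat\nu$ does not vanish near $0$, we get $\chi_u(r,t)=\chi_v(r,t)$ for small $t$. Both sides are entire in $t$. So $u$ and $v$ have the same distribution on every sphere, and in particular the same maximum. Theorem 1 applies. ∎

**Theorem 2.** We follow Doob's argument [15]. Let $\mathcal F_s$ be generated by the cells of $\mathcal P_{m(s)}$ that contain each of the first $s$ observations. These $\sigma$-fields increase to $\mathcal F_\infty=\sigma((|x_i|,y_i)_{i\ge1})$.

Given the counts, the order of the cell labels is uniform and independent of $(u,\mathcal D_0,f_*)$. We may therefore condition on $\mathcal F_s$ in place of $\mathbf c_g$.

By the law of large numbers, the law of $(|x_1|,y_1)$ given $u$ is almost surely determined by $\mathcal F_\infty$. Let $u'$ be a conditionally independent copy of $u$ given $\mathcal F_\infty$. Almost surely, both are tame by Lemma 1, and they have the same data law. Lemma 5 gives $[u']=[u]$.

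The conditional law of $[u]$ given $\mathcal F_\infty$ is thus a point mass. Martingale convergence, applied to a countable convergence-determining family of bounded continuous functions, proves (a).

Given $u$, the pair $(\mathcal D_0,f_*)$ is independent of $\mathcal F_\infty$, and its law depends only on $[u]$. Hence
$$\mathbb E[f_*\mid\mathcal D_0,u,\mathcal F_\infty]=\mathbb E[f_*\mid\mathcal D_0,u]=\mathbb E[f_*\mid\mathcal D_0,[u]].$$
The last expression is almost surely determined by $\mathcal D_0$ and $\mathcal F_\infty$, so it equals $\mathbb E[f_*\mid\mathcal D_0,\mathcal F_\infty]$. Since $f_*\in L^2$, martingale convergence proves (b). ∎

## H Proof of Theorem 3

Suppose $|x_i|\le K$ with $K\ge1$. Put $R^2=4K^2\log s$ and $n=\lceil C_1\log s\rceil$, where $C_1$ is large enough that $2^{-n}e^{9R^2}\le s^{-2}$. Let $\Pi$ denote Taylor truncation at degree $n$. For $0<\delta=o(n^{-2-d/2})$, use the twist (4) to define
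$$F_\delta\triangleq\Pi(F\circ\Theta_\delta)+(1-\Pi)F,\qquad u_\delta\triangleq e^{-\rho/2}F_\delta .$$

**The prior barely changes.** The map $\Theta_\delta$ is the flow of the vector field $\mathcal A=\rho\,(z_1\partial_2-z_2\partial_1)$, which raises degrees by two. So the coefficients of degree at most $n$ are transformed by the unipotent matrix $M=\exp(\delta\,\Pi\mathcal A\Pi)$. The other coefficients are unchanged.

Take the monomials $z^\alpha/\sqrt{\alpha!}$ as an orthonormal basis. Within degree $n$, each $z_j$ and each $\partial_j$ has norm at most $\sqrt n$. Hence $\|\Pi\mathcal A\Pi\|\le2dn^2$. Since $\det M=1$ and $\operatorname{tr}(M-I)=0$,
$$\mathrm{D_{KL}}\big(\mathcal N(0,MM^\top)\,\|\,\mathcal N(0,I)\big)=\tfrac12\|M-I\|_{\rm F}^2\le\tfrac12(n+1)^d\big(e^{2dn^2\delta}-1\big)^2\to0 .$$
By Pinsker's inequality, the laws of $u_\delta$ and $u$ are at total variation distance $o(1)$.

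**The data barely change.** Since $\delta R^2\to0$, for large $s$ the map $\Theta_\delta$ sends the complex ball of radius $2R$ into the ball of radius $4R$. By (T1), both $F$ and $F\circ\Theta_\delta$ are bounded by $C(u)e^{9R^2}$ on the smaller ball. By Cauchy's estimate, their homogeneous parts of degree $j$ are at most $2^{-j}C(u)e^{9R^2}$ for $|z|\le R$. Summing over $j>n$ gives
$$\max_{z\in\mathbb R^d,\,|z|\le R}|u_\delta-u\circ\Theta_\delta|\le2C(u)\,s^{-2}. \tag{14}$$

The functions $u\circ\Theta_\delta$ and $u$ give the same data law, and $\Pr(|W_ix_i|>R)=o(1/s)$. Because the noise is Gaussian, the laws of all $s$ observations under $u_\delta$ and under $u$ differ in total variation by at most $o(1)+2C(u)/(\sigma_ns)$. This tends to $0$ almost surely.

Let $\mathcal D$ be data generated from $u$. The two estimates and dominated convergence show that $(u_\delta,\mathcal D)$ and $(u,\mathcal D)$ are at total variation distance $o(1)$. Hence
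$$\Pr\big(\operatorname{dist}(\hat u_s,u_\delta)\le\varepsilon_s\big)=\Pr\big(\operatorname{dist}(\hat u_s,u)\le\varepsilon_s\big)+o(1). \tag{15}$$

**The orbit moves.** Let $b_j(v)=\int v(z)|z|^{2j}z\,dz$, integrated over the real unit ball. The number $|b_0(v)|$ is Lipschitz with respect to $\operatorname{dist}$. Since $\Theta_\delta$ preserves volume,
$$b_0(u\circ\Theta_\delta)=b_0(u)-\delta Jb_1(u)+O(\delta^2).$$
Together with (14), this gives
$$|b_0(u_\delta)|=|b_0(u)|+\gamma\delta+O(\delta^2+s^{-2}),\qquad\gamma=-\frac{b_0(u)\cdot Jb_1(u)}{|b_0(u)|},$$
with constants depending on $u$.

The kernel has a positive spectral density, and the $2d$ functions $z_k$ and $|z|^2z_k$ are linearly independent. So $(b_0(u),b_1(u))$ is a nondegenerate Gaussian vector, and $\gamma\ne0$ almost surely.

Choose $\delta_s=o((\log s)^{-2-d/2})$ with $\varepsilon_s+s^{-2}=o(\delta_s)$, and fix an integer $L$. Almost surely, for large $s$, the functions $u_{\delta_s},u_{2\delta_s},\dots,u_{L\delta_s}$ are pairwise more than $2\varepsilon_s$ apart. At most one of them can then be within $\varepsilon_s$ of $\hat u_s$. Summing (15) over these $L$ values of $\delta$ gives
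$$\limsup_{s\to\infty}\Pr\big(\operatorname{dist}(\hat u_s,u)\le\varepsilon_s\big)\le1/L .$$
Since $L$ is arbitrary, the theorem follows. ∎
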